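# A Short Proof of the Separator Bounds for Covariance and Concentration Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** A covariance graph describes all Conditional Independence (CI) statements up to some size ν of the conditioning set, and a concentration graph describes all of them from some size μ onwards. Malouche bounded each of these parameters by the separability order of the other graph. We derive the bounds from one observation: a shortest covariance path across a cut of the concentration graph exhibits a CI statement that the covariance graph misses. The proof is self-contained and replaces the separability order by the vertex connectivity, which is optimal. The bound on ν holds for every pseudographoid. The bound on μ needs the dual relation to be a pseudographoid, a property that the original proof treats as automatic, and we show that it is false without this hypothesis. We also give a short proof of the unique-path criterion for dependence.

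**Keywords:** graphical models; conditional independence; pseudographoids; vertex connectivity

**MSC:** 62H22; 05C40; 05C90

## 1. Introduction

Two undirected graphs are commonly attached to a random vector indexed by a finite set $V$. The *concentration* graph $G$ joins two variables when they are dependent given all the others. The *covariance* graph $H$ joins them when they are marginally dependent. Under suitable axioms, separation in either graph yields further Conditional Independence (CI) statements [1–4], although usually not all of them.

Malouche [5] measured this limitation by two parameters. The graph $G$ describes exactly the CI statements with at least $\mu$ conditioning variables, and $H$ describes exactly those with at most $\nu$. The main theorem of that paper ([5], Theorem 2) asserts that, for a pseudographoid whose two graphs are connected,

$$\nu\le \operatorname{so}(G)-1 \qquad\text{and}\qquad \mu\ge |V|-\operatorname{so}(H)-1. \tag{1}$$

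Here $\operatorname{so}$ is the separability order of [6]. The theorem extends earlier work on fully faithful distributions [7].

The only previous proof that we know is the one in [5]. It uses the global Markov properties of both graphs and an identity relating $\mu$ and $\nu$ under duality. Assuming that (1) fails, it proves two inclusions of edge sets to obtain $G=H$, and then seeks a contradiction in a configuration of four vertices.

Our proof produces the missing statement directly. We split $V$ into two sides and a separator $S$ of $G$, and take a shortest path of $H$ from one side to the other. Its ends are independent given $S$, but its interior lies in $S$, so $H$ does not display this independence. No comparison of edge sets is needed. Since any separator will do, the maximum defining $\operatorname{so}$ becomes a minimum.

One correction to the statement is unavoidable. Lemma 1(i) of [5] claims that the dual of a pseudographoid is a pseudographoid, and the proof of (1) relies on this. In fact, duality reverses the axiom ([8], Lemma 3.1), and **the second inequality in (1) is false as printed**, even for strictly positive distributions. We prove the first inequality under the printed hypotheses. We prove the second whenever the dual is a pseudographoid, which is the property used in [5].

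The same paper has a second principal result, a criterion for reading dependences from unique paths ([5], Theorem 3). It goes back to Peña et al. [9] for concentration graphs and to Peña [10] for covariance graphs. We prove it by a single induction that uses no global Markov property.

Section 2 fixes the definitions. Section 3 contains the entire proof of the separator bounds. Section 4 treats the unique-path criterion, and Section 5 discusses sharpness and gives the counterexamples.

## 2. Preliminaries

Throughout, $n=|V|\ge 2$. Unions are written by juxtaposition, so that $Suv=S\cup\{u,v\}$.

### 2.1. Undirected Graphs

Let $G$ be a graph on $V$, and let $G_U$ denote its subgraph induced by $U\subseteq V$. A set $S\subseteq V\setminus uv$ *separates* $u$ and $v$ if it meets every path between them. For non-adjacent $u\ne v$, let $\operatorname{so}(u,v,G)$ be the least size of such a set. The *separability order* and the *vertex connectivity* are

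$$\operatorname{so}(G)=\max_{u\not\sim_G v}\operatorname{so}(u,v,G),\qquad \kappa(G)=\min_{u\not\sim_G v}\operatorname{so}(u,v,G).$$

We set both equal to $+\infty$ when $G$ is complete. Thus $\kappa(G)\le\operatorname{so}(G)$.

A *cut* of $G$ is a partition $(A,S,B)$ of $V$ in which $A$ and $B$ are non-empty and no edge joins $A$ to $B$. Its *order* is $|S|$. A set $S$ separates $u$ and $v$ exactly when there is a cut $(A,S,B)$ with $u\in A$ and $v\in B$: one may take for $A$ the component of $u$ in $G_{V\setminus S}$.

### 2.2. Relations and Their Duals

A *couple* is a symbol $(uv|S)=(vu|S)$ with $u\ne v$ and $S\subseteq V\setminus uv$. It stands for the independence of $u$ and $v$ given $S$. A *relation* $\mathcal L$ is a set of couples. We write $\phi_l(\mathcal L)$ for the set of its couples with $|S|=l$, and call $l\in\{0,\dots,n-2\}$ their *level*. The *dual* of $\mathcal L$ is

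$$\mathcal T(\mathcal L)=\{(uv|S):(uv|V\setminus Suv)\in\mathcal L\}.$$

The map $\mathcal T$ is an involution that exchanges the levels $l$ and $n-2-l$.

The relation $\mathcal L$ is a *pseudographoid* if, for all distinct $u,v,w$ and all $S\subseteq V\setminus uvw$,

$$(uv|Sw),\ (uw|Sv)\in\mathcal L\ \Longrightarrow\ (uv|S),\ (uw|S)\in\mathcal L. \tag{2}$$

Complementing the conditioning sets shows that $\mathcal T(\mathcal L)$ is a pseudographoid exactly when $\mathcal L$ satisfies the reverse implication

$$(uv|S),\ (uw|S)\in\mathcal L\ \Longrightarrow\ (uv|Sw),\ (uw|Sv)\in\mathcal L. \tag{3}$$

The CI relation of a distribution with a strictly positive density satisfies (2) [2]. That of a regular Gaussian distribution satisfies both (2) and (3) [4].

The *concentration graph* $G$ and the *covariance graph* $H$ of $\mathcal L$ are defined by

$$u\not\sim_G v\iff(uv|V\setminus uv)\in\mathcal L,\qquad u\not\sim_H v\iff(uv|\emptyset)\in\mathcal L.$$

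Passing to $\mathcal T(\mathcal L)$ exchanges these graphs.

Let $\mathbf s(G)$ be the set of couples $(uv|S)$ such that $S$ separates $u$ and $v$ in $G$. The statements displayed by $G$ are those of $\mathbf s(G)$, and the statements displayed by $H$ are those of $\mathcal T(\mathbf s(H))$. By definition,

$$(uv|S)\in\mathcal T(\mathbf s(H))\iff H_{Suv}\text{ contains no path from }u\text{ to }v. \tag{4}$$

**Definition 1** ([5])**.** *The parameter $\mu$ is the smallest $l$ with $\phi_l(\mathcal L)=\phi_l(\mathbf s(G))$. The parameter $\nu$ is the largest $l$ with $\phi_l(\mathcal L)=\phi_l(\mathcal T(\mathbf s(H)))$.*

These equalities hold at $l=n-2$ and $l=0$, respectively, so both parameters exist. In [5] they are also used as thresholds, with equality required at all levels $l\ge\mu$, respectively $l\le\nu$. Every result and example below is valid under either reading.

## 3. Limits of the Covariance and the Concentration Graphs in Representing $\mathcal L$

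**Theorem 1.** *Let $\mathcal L$ be a relation with concentration graph $G$ and covariance graph $H$.*

*i. If $\mathcal L$ is a pseudographoid and $H$ is connected, then $\phi_l(\mathcal L)\not\subseteq\mathcal T(\mathbf s(H))$ whenever $\kappa(G)\le l\le n-2$. Hence*

$$\nu\le\kappa(G)-1\le\operatorname{so}(G)-1.$$

*ii. If $\mathcal T(\mathcal L)$ is a pseudographoid and $G$ is connected, then $\phi_l(\mathcal L)\not\subseteq\mathbf s(G)$ whenever $0\le l\le n-2-\kappa(H)$. Hence*

$$\mu\ge n-\kappa(H)-1\ge n-\operatorname{so}(H)-1.$$

The proof uses one lemma. It is the classical induction of Pearl and Paz [1] (see [4], Lemma 3, for pseudographoids), written here for cuts.

**Lemma 1.** *Let $(A,S,B)$ be a cut of the concentration graph of a pseudographoid $\mathcal L$. Then $(ab|S)\in\mathcal L$ for all $a\in A$ and $b\in B$.*

**Proof.** We use induction on $|A|+|B|$. If $A=\{a\}$ and $B=\{b\}$, the claim is the definition of the concentration graph. Otherwise, by symmetry, we may assume that $B$ contains some $w\ne b$. Moving either $w$ or $b$ from $B$ to $S$ gives another cut. Hence $(ab|Sw)$ and $(aw|Sb)$ belong to $\mathcal L$ by induction, and (2) gives $(ab|S)\in\mathcal L$. $\square$

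**Proof of Theorem 1.** (i) Let $\kappa(G)\le l\le n-2$. Then $G$ has a cut $(A,S,B)$ of order $l$: start from one of order $\kappa(G)$ and move vertices into the separator, keeping both sides non-empty.

Since $H$ is connected, it contains a path from $A$ to $B$. Take a shortest one, with ends $a\in A$ and $b\in B$. By minimality, no interior vertex lies in $A$ or $B$, so this is a path of $H_{Sab}$. Thus $(ab|S)\notin\mathcal T(\mathbf s(H))$ by (4), whereas $(ab|S)\in\mathcal L$ by Lemma 1.

(ii) Apply (i) to $\mathcal T(\mathcal L)$. This exchanges $G$ with $H$ and the level $l$ with $n-2-l$. $\square$

## 4. Reading Dependences from a Unique Path

This section is not needed for Theorem 1. It involves the *semigraphoid* axiom and the *weak transitivity* axiom:

$$(uw|S),\ (uv|Sw)\in\mathcal L\ \Longrightarrow\ (uv|S),\ (uw|Sv)\in\mathcal L, \tag{5}$$

$$(uv|S),\ (uv|Sw)\in\mathcal L\ \Longrightarrow\ (uw|S)\in\mathcal L\ \text{ or }\ (vw|S)\in\mathcal L. \tag{6}$$

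A relation satisfying (2), (3), (5) and (6) is a *gaussoid* [4].

**Theorem 2.** *Let $\mathcal L$ satisfy (5) and (6), and let $(uv|S)$ be a couple.*

*i. If $\mathcal L$ satisfies (3) and $H_{Suv}$ has exactly one path from $u$ to $v$, then $(uv|S)\notin\mathcal L$.*

*ii. If $\mathcal L$ satisfies (2) and $G_{Suv}$ has exactly one path from $u$ to $v$, then $(uv|V\setminus Suv)\notin\mathcal L$.*

Theorem 3 of [5] assumes (2) in both parts. Example 2 below shows that part (i) then fails.

Our proof conditions on one vertex at a time. This operation on relations is standard (see [11], Sections 2.3 and 2.4), and its effect on the graph resembles fill-in during Gaussian elimination [12].

We use an elementary fact: *a path $p$ is the only path between its ends if and only if its vertices lie in distinct components once its edges are deleted.* Indeed, a shortest remaining connection between two vertices of $p$ would allow $p$ to be rerouted. If there is no such connection, each edge of $p$ separates the ends of $p$, and so lies on every path between them.

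**Proof of Theorem 2.** (i) Keeping only the couples contained in $Suv$ preserves the axioms and replaces $H$ by $H_{Suv}$. We may therefore assume that $V=Suv$. We use induction on $|S|$. For $S=\emptyset$, the claim is the definition of $H$.

For $w\in S$, the relation $\mathcal L'=\{(ab|R):(ab|Rw)\in\mathcal L\}$ on $V\setminus w$ again satisfies (3), (5) and (6). Let $H'$ be its covariance graph. By induction, it suffices to choose $w$ so that $H'$ has exactly one path from $u$ to $v$. Writing $N$ for the set of neighbours of $w$ in $H$, we have two rules.

- *The graphs $H'$ and $H_{V\setminus w}$ differ only on pairs inside $N$.* If $a\notin N$, then $(aw|\emptyset)\in\mathcal L$, so (3) and (5) give $(ab|\emptyset)\in\mathcal L\iff(ab|w)\in\mathcal L$.
- *Two vertices of $N$ that are non-adjacent in $H$ are adjacent in $H'$.* This is (6) with an empty conditioning set.

Let $p$ be the unique path from $u$ to $v$ in $H$. If $p$ contains every vertex, then $H=p$, because a chord would give a second path. For any $w\in S$, the two rules show that $H'$ is itself a path from $u$ to $v$.

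Otherwise, choose $w$ outside $p$, and consider the components of $H$ after the edges of $p$ are deleted. The set $N$ lies in the component of $w$, which contains at most one vertex of $p$. Changes inside $N$ therefore neither remove an edge of $p$ nor join two of these components. Hence $p$ remains the unique path in $H'$.

(ii) We apply (i) to $\mathcal T(\mathcal L)$, which satisfies (3). To check the other axioms, put $R=V\setminus Suvw$ in (5) and (6). The dual of (5) is (5) with $R$ in place of $S$ and with $v,w$ exchanged. The premises of (6) for $\mathcal T(\mathcal L)$ say that $(uv|Rw),(uv|R)\in\mathcal L$. By (6) and the symmetry in $u,v$, we may assume that $(uw|R)\in\mathcal L$. Then (5) gives $(uw|Rv)\in\mathcal L$, that is, $(uw|S)\in\mathcal T(\mathcal L)$. $\square$

The joint representation for cycles in Corollary 1 of [5] follows.

**Corollary 1.** *If $\mathcal L$ is a gaussoid and $G$ or $H$ is a cycle, then $\mathcal L=\mathbf s(G)\cup\mathcal T(\mathbf s(H))$.*

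**Proof.** The preceding proof shows that the dual of a gaussoid is a gaussoid, so we may assume that $H$ is a cycle. Lemma 1, applied to $\mathcal L$ and $\mathcal T(\mathcal L)$, gives the inclusion $\supseteq$.

Now let $(uv|S)\in\mathcal L$. If $Suv=V$, this couple lies in $\mathbf s(G)$. Otherwise $H_{Suv}$ is a forest, and by Theorem 2 it contains no path from $u$ to $v$. The couple then lies in $\mathcal T(\mathbf s(H))$ by (4). $\square$

## 5. A Discussion about Sharpness and the Dual Axiom

**Example 1** (Theorem 1 is sharp)**.** Let $G$ be any connected, non-complete graph, and put $\mathcal L=\mathbf s(G)$. This relation satisfies (2), because a shortest path from $u$ to $\{v,w\}$ avoiding $S$ would violate one of the premises. Its concentration graph is $G$. Its covariance graph $H$ is complete, so $\mathcal T(\mathbf s(H))=\emptyset$.

Since $\phi_l(\mathcal L)$ is empty exactly when $l<\kappa(G)$, we have $\nu=\kappa(G)-1$. The dual relation likewise attains the connectivity bound in part (ii).

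The improvement on (1) can be large. For $n\ge4$, delete one edge from the complete graph on $n-1$ vertices and attach a pendant vertex. The resulting graph has $\operatorname{so}(G)=n-3$ and $\kappa(G)=1$. Thus (1) gives $\nu\le n-4$, while Theorem 1 gives $\nu=0$.

**Example 2** (Axiom (2) cannot replace (3))**.** On $V=\{1,2,3,4\}$, let

$$\mathcal L=\{(13|\emptyset),\ (14|\emptyset),\ (24|\emptyset),\ (14|23)\}.$$

The premises of (2) require two couples of positive level, and those of (5) and (6) require couples of consecutive levels. All three axioms therefore hold vacuously.

Here $H$ is the path $1-2-3-4$, and $G$ is the complete graph without the edge $14$. Both are connected. We have $\phi_1(\mathcal L)=\emptyset=\phi_1(\mathbf s(G))$ and $\phi_0(\mathcal L)\ne\emptyset=\phi_0(\mathbf s(G))$. Consequently,

$$\mu=1<2=n-\operatorname{so}(H)-1,$$

which contradicts the second inequality in (1). Moreover, $(14|23)\in\mathcal L$ although $H$ has a unique path from $1$ to $4$. This contradicts Theorem 3(i) of [5] as printed.

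**Example 3** (A strictly positive counterexample)**.** Let $\mathcal L$ be the CI relation of the distribution on $\{-1,1\}^4$ given by

$$P(x)=\frac1{16}\Big(1+\frac18(x_1x_2+x_2x_3+x_3x_4)+\frac18\sum_{i<j<k}x_ix_jx_k\Big).$$

Since $P\ge1/128$, the relation $\mathcal L$ is a pseudographoid. All means vanish, and $m_{uv}=\mathbb E[X_uX_v]$ is non-zero only for the pairs $12$, $23$ and $34$. Two binary variables are independent exactly when they are uncorrelated, so $H$ is again the path $1-2-3-4$.

For distinct $u,v,w$ and $t=\pm1$,

$$\operatorname{Cov}(X_u,X_v\mid X_w=t)=m_{uv}-m_{uw}m_{vw}+t/8.$$

This cannot vanish for both values of $t$, so $\phi_1(\mathcal L)=\emptyset$. By Lemma 1, $G$ has no cut of order $1$, and hence none of order $0$. Thus $G$ is connected and $\phi_1(\mathbf s(G))=\emptyset$. Once more, $\mu=1<n-\operatorname{so}(H)-1$.

## 6. Conclusions

In a pseudographoid with a connected covariance graph, every separator of the concentration graph is the conditioning set of a CI statement that the covariance graph misses. This fact and its dual give the separator bounds of [5] in optimal form, with the vertex connectivity in place of the separability order. Each bound uses one axiom and the connectedness of one graph. For the bound on $\mu$, that axiom is the reverse pseudographoid axiom (3).

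## 7. Notations

- $G$, $H$: the concentration and covariance graphs of $\mathcal L$.
- $\mathbf s(G)$: the separation relation of $G$.
- $\mathcal T(\mathcal L)$: the dual of $\mathcal L$.
- $\phi_l(\mathcal L)$: the couples of $\mathcal L$ with $l$ conditioning variables.
- $\operatorname{so}(G)$, $\kappa(G)$: the separability order and the vertex connectivity.
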